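# Policy Gradient with Active Importance Sampling Needs Θ(log T) Bits of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Active importance sampling lowers the variance of a policy gradient estimate by choosing the policy that collects the data. Existing methods look for this behavioral policy among Markov policies, and their benchmark is a trajectory distribution that, in general, no policy can induce. In this paper, we study the behavioral policy optimization (BPO) problem against the attainable benchmark, the best history-dependent policy, in any finite MDP of horizon $T$. We show that the best Markov policy can be worse than this optimum by a factor $2^{\Omega(T)}$. The gap becomes polynomial at exactly two memory states for terminal rewards, three for G(PO)MDP, and four for REINFORCE. Our main result is that, for every sufficiently small fixed $\varepsilon$, $\Theta(\log T)$ bits of memory are necessary and sufficient to come within a factor $1+\varepsilon$ of the optimal second moment. The memory bound does not depend on the number of states, actions, or policy parameters, and the construction is a polynomial-time approximation scheme for BPO.

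## 1 Introduction

The sample cost of *policy gradient* (PG) methods is governed by the variance of the gradient estimate. Papini et al. (2024) proposed to reduce it by collecting trajectories with a purposely chosen behavioral policy and correcting them by *importance sampling* (IS). They called the search for the best such policy *behavioral policy optimization* (BPO). For a single-trajectory estimator $g$ and a target trajectory distribution $p$, they showed that the ideal sampling distribution is proportional to $p\,\|g\|$. Its second moment is $Z^2$, where $Z=\mathbb E_p\|g\|$.

As they point out, this distribution is generally out of reach, because the agent does not control the transitions. Their convergence analysis assumes that it is nevertheless induced by a Markov policy of the target's parametric class (their Assumption 3). This leaves the central questions about BPO open. How much variance reduction can a policy really obtain? Which policies obtain it? Can they be computed?

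For policy *evaluation* with per-decision weights, a Markov behavioral policy is optimal (Liu and Zhang, 2024). A gradient is different, because every reward is multiplied by the sum of the past scores. That sum is a vector with one entry per policy parameter, it takes exponentially many values, and it can cancel against future scores. The optimal behavioral policy depends on it. We determine how much of it must be remembered.

**Original Contributions** We express the optimum over all history-dependent policies by a recursion, and give a general method for turning approximations of this recursion into finite-memory policies (Section 3). We then obtain the following results, none of which assumes realizability.

- Markov behavioral policies can gain at most a factor $2$ over on-policy sampling when the attainable gain is $2^{\Omega(T)}$. For each standard estimator, we find the exact number of memory states at which the gap turns from exponential to polynomial (Section 4.1).
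- With $O(\varepsilon^{-1}\log(T/\varepsilon))$ bits, a behavioral policy comes within a factor $1+\varepsilon$ of the optimum, in every finite MDP and in every parameter dimension. For fixed $\varepsilon$, it is computed from the model in polynomial time (Section 4.2).
- For every $\varepsilon<1/72$, $\Omega(\log T)$ bits are necessary, even for a policy with one parameter (Section 4.3).

All proofs are in Appendices A and B.

## 2 Preliminaries

**Notation** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. We adopt the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

**Markov Decision Processes** An MDP has a finite state set $\mathcal S$, a finite action set $\mathcal A$, an initial distribution $\mu_0$, a transition model $P$, and a horizon $T$. The available actions may depend on the state. The reward $r_t$ is a function of $t$ and of the transition $(s_t,a_t,s_{t+1})$, and includes any discount. We fix a target policy $\pi=\pi_\theta$, with $\theta\in\mathbb R^d$, that is positive on the available actions. It has expected return $J(\theta)$ and scores $\psi_t=\nabla\log\pi_\theta(a_t|s_t)$. It induces a distribution $p$ over trajectories $\tau=(s_0,a_0,\dots,s_T)$.

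**Gradient estimators** We consider estimators $g(\tau)=z_T$ computed, starting from zero, by

$$
y_{t+1}=y_t+r_t,\qquad x_{t+1}=x_t+\psi_t,\qquad z_{t+1}=z_t+r_tx_t+y_t\phi_t+c_t. \tag{1}
$$

Here $\phi_t,c_t\in\mathbb R^d$ are functions of $t$ and of the transition. We distinguish three *orders* $\kappa$.

- **Order 4** is the general case. It includes REINFORCE (Williams, 1992), where $\phi_t=\psi_t$ and $c_t=r_t\psi_t$.
- **Order 3** has $\phi_t=0$. It includes G(PO)MDP (Baxter and Bartlett, 2001), where $c_t=r_t\psi_t$. A state-dependent baseline changes only $c_t$.
- **Order 2** has $g=\rho(s_T)x_T+c(s_T)$, with $\rho$ scalar. It includes both estimators when only the final state is rewarded.

In the three cases, let $\xi_t$ be $(1,y_t,x_t,z_t)$, $(1,x_t,z_t)$, and $(1,x_t)$, respectively. This vector has $\kappa$ blocks and dimension $D\le 2d+2$. Treating its first entry as a variable gives a *linear representation*

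$$
\xi_{t+1}=A_t(s_t,a_t,s_{t+1})\,\xi_t,\qquad g(\tau)=L(s_T)\,\xi_T, \tag{2}
$$

for suitable matrices $A_t$ and $L$.

**Off-policy estimation** A behavioral policy $b$ may depend on the whole history. Let $b(\tau)$ and $\pi(\tau)$ denote the products of the action probabilities along $\tau$. The IS estimator $\frac{\pi(\tau)}{b(\tau)}g(\tau)$ has second moment

$$
M(b)=\mathbb E_{\tau\sim p}\left[\frac{\pi(\tau)}{b(\tau)}\|g(\tau)\|^2\right].
$$

If $g$ is unbiased and $M(b)$ is finite, the IS estimator is unbiased and has variance $M(b)-\|\nabla J\|^2$. BPO is therefore the minimization of $M$. We write $M^*$ for its infimum over all history-dependent policies.

**Controllers** A *controller with $K$ states* keeps a memory $j_t\in[K]$. It draws $j_0$ given $s_0$, then $a_t$ given $(t,s_t,j_t)$, and then $j_{t+1}$ given $(t,j_t,s_t,a_t,s_{t+1})$. Its likelihood $b(\tau)$ is a sum over memory sequences, which the forward recursion for hidden Markov models evaluates in time $O(TK^2)$. A mixture of controllers is again a controller, and its IS weight is the balance heuristic (Veach and Guibas, 1995).

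We write $M_K$ for the infimum of $M$ over controllers with $K$ states, that is, with $\log_2K$ bits. Thus $M_1$ is the optimum over all Markov policies, including time-dependent ones and those outside the target's class.

## 3 Behavioral Policy Optimization

In this section, we first solve BPO with unlimited memory (Section 3.1). We then show how approximate solutions give rise to controllers (Section 3.2). Both results hold for any $g$ of the form (2).

### 3.1 Closed-form solution

For a nonnegative function $W(s,\xi)$, define

$$
(\mathcal Q_tW)(s,a,\xi)=\Big(\sum_{s'}P(s'|s,a)\,W\big(s',A_t(s,a,s')\xi\big)^2\Big)^{1/2},
$$

$$
(\mathcal T_tW)(s,\xi)=\sum_a\pi(a|s)\,(\mathcal Q_tW)(s,a,\xi).
$$

**Proposition 1.** *Let $u_T(s,\xi)=\|L(s)\xi\|$ and $u_t=\mathcal T_tu_{t+1}$. Then*

$$
M^*=\sum_s\mu_0(s)\,u_0(s,\xi_0)^2 .
$$

*This value is attained by drawing $a_t$ with probability proportional to $\pi(a|s_t)(\mathcal Q_tu_{t+1})(s_t,a,\xi_t)$.*

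Recursions of this type are known for policy evaluation (Mukherjee et al., 2022; Liu and Zhang, 2024). To interpret this one, call *continuation* any sequence $\sigma=(a_t,s_{t+1},\dots,s_T)$ that has positive probability under $\pi$ from state $s$ at time $t$. Let

$$
F_{t,s}(\xi;\sigma)=\|L(s_T)A_{T-1}\cdots A_t\,\xi\|.
$$

Then $u_t(s,\xi)$ is a *nested norm* of the function $F_{t,s}(\xi;\cdot)$: it takes an $L^1$ norm over each action and an $L^2$ norm over each transition. It is monotone in that function, and it is a seminorm in $\xi$. With deterministic transitions and a fixed initial state, only $L^1$ norms remain and $M^*=Z^2$.

**Remark 1.** Computing $M^*$ exactly is #P-hard. On a deterministic chain with equiprobable integer scores $\pm w_t$ and final reward $1$, we have $M^*=(\mathbb E|B|)^2$, where $B=\sum_t\pm w_t$. Appending a step with score $\pm1$ increases $\mathbb E|B|$ by $\Pr(B=0)$, which counts the solutions of a partition problem.

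### 3.2 From dictionaries to controllers

Our controllers never store $\xi_t$. They replace it, at random, by one of a few representative vectors.

A *dictionary of size $K$* assigns to each pair $(t,s)$ with $t<T$ some vectors $e_1,\dots,e_K$ and some coefficient functions $\alpha_j(\xi)\ge0$. We require that

$$
F_{t,s}(\xi;\sigma)\le\sum_{j}\alpha_j(\xi)\,F_{t,s}(e_j;\sigma)\qquad\text{for all $\xi$ and all continuations $\sigma$.} \tag{3}
$$

The dependence of $e_j$ and $\alpha_j$ on $(t,s)$ is left implicit. A dictionary defines the backward recursion

$$
W_T=u_T,\qquad U_t=\mathcal T_tW_{t+1},\qquad W_t(s,\xi)=\sum_j\alpha_j(\xi)\,U_t(s,e_j). \tag{4}
$$

It also defines a controller with $K$ states. The controller enters time $t$ with a vector $\xi$. This is $\xi_0$ at the start, and afterwards it is $A_{t-1}$ applied to the previously selected dictionary vector. The controller then draws

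$$
j_t=j\ \text{ w.p. }\propto\alpha_j(\xi)\,U_t(s_t,e_j),\qquad a_t=a\ \text{ w.p. }\propto\pi(a|s_t)\,(\mathcal Q_tW_{t+1})(s_t,a,e_{j_t}). \tag{5}
$$

A draw is arbitrary if all its weights vanish.

**Lemma 1.** *Given $s_0=s$, the second moment of the IS estimator under the controller (5) is at most $W_0(s,\xi_0)^2$.*

## 4 Theoretical Analysis

We now study how the ratio $M_K/M^*$ depends on the memory size $K$.

### 4.1 Constant memory

**Theorem 1.** *Let $\kappa\in\{2,3,4\}$.*

*(i) For every MDP, target policy, and estimator of order $\kappa$,*

$$
M_\kappa\le(2T+1)^{2\kappa-2}\,M^*.
$$

*(ii) For every $T\ge3$, there are an MDP with $\mathrm{poly}(T)$ states and a one-parameter softmax target policy with $\nabla J=0$ such that*

$$
M_K\ge\frac14\Big(\frac\kappa K\Big)^{(T-2)/\kappa}M^*\qquad\text{for all }K<\kappa .
$$

*The estimator is REINFORCE for $\kappa=4$, G(PO)MDP for $\kappa=3$, and either one, with terminal rewards, for $\kappa=2$. For $\kappa=2$, we also have $M(\pi)\le2M_1$.*

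Consider terminal rewards. In the instance of part (ii), no Markov policy does better than halving the on-policy variance. By part (i), a single bit of memory reduces that variance by a factor $2^{T/2}/\mathrm{poly}(T)$. The proof shows that a defensive mixture of $\pi$ with a Markov policy, as used by Papini et al. (2024), is also exponentially suboptimal.

The bit records whether the agent is still looking for a large score, or already has one and is looking for a large reward. In the hard instance, agents in these two situations cross paths many times and need different actions at every crossing.

### 4.2 Logarithmic memory is sufficient

We reach the optimum in two steps. The first covers the unit sphere of the seminorm $U_t(s,\cdot)$ by a net. The net adapts to this seminorm, so its size is unaffected by how small the rewards or the probabilities are.

**Lemma 2.** *Let $g$ have a linear representation of dimension $D$, and let $\eta\in(0,1)$. There is a dictionary of size at most $(9T/\eta)^D$ with $W_0^2\le u_0^2/(1-\eta)$. For fixed $D$, it can be computed with $\mathrm{poly}(|\mathcal S|,|\mathcal A|,T,1/\eta)$ arithmetic operations and square roots.*

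The second step removes the exponential dependence on $d$. If $\Gamma$ is a $k\times d$ matrix, then $\Gamma g$ has a linear representation of dimension at most $2k+2$. A controller built for one random projection neglects the trajectories whose gradient that projection happens to shrink. A second, independent projection compensates for this.

> **Algorithm 1: Gradient estimation with projected controllers**
>
> **Input:** model, target policy $\pi$, integer $k\ge3$, accuracy $\eta\in(0,1)$
> 1. Draw $\Gamma_1,\Gamma_2\in\mathbb R^{k\times d}$ with independent $\mathcal N(0,1/k)$ entries.
> 2. For $i=1,2$, build the dictionary of Lemma 2 for $\Gamma_ig$, and let $b_i$ be its controller.
> 3. Collect a trajectory $\tau$ with the mixture $b=\frac12b_1+\frac12b_2$.
> 4. **Return** $\frac{\pi(\tau)}{b(\tau)}\,g(\tau)$.

The projections only determine how the data are collected. The returned vector estimates the full gradient.

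**Theorem 2.** *For every MDP, target policy, and estimator of the form (1), the policy $b$ of Algorithm 1 is a controller with at most $2(9T/\eta)^{2k+2}$ states, and*

$$
\mathbb E_{\Gamma_1,\Gamma_2}\big[M(b)\big]\le\frac{k}{(k-2)(1-\eta)}\,M^* .
$$

*For fixed $k$, the number of operations is polynomial in $|\mathcal S|,|\mathcal A|,T,d$, and $1/\eta$. In particular, for every $\varepsilon\in(0,1]$,*

$$
M_K\le(1+\varepsilon)M^*\qquad\text{whenever}\qquad K\ge2\,(36T/\varepsilon)^{20/\varepsilon}.
$$

In terms of variance, the last bound is $(1+\varepsilon)$ times the optimal variance plus $\varepsilon\|\nabla J\|^2$. With deterministic transitions, the dependence on $\varepsilon$ can be made polynomial.

**Proposition 2.** *Suppose that $P$ is deterministic, and let $\varepsilon\in(0,1]$. Some controller with $d\cdot\mathrm{poly}(T/\varepsilon)$ states has $M(b)\le(1+\varepsilon)M^*$. A randomized algorithm finds one, with probability at least $2/3$, in $\mathrm{poly}(|\mathcal S|,|\mathcal A|,T,d,1/\varepsilon)$ operations.*

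If the initial state is fixed too, this controller attains the ideal value $Z^2$ of Papini et al. (2024) up to the factor $1+\varepsilon$.

**Remark 2 (Convergence rate).** Let $V^*$ bound the optimal variance $M^*-\|\nabla J\|^2$ for all $\theta$. With $k=3$ and $\eta=1/4$, Algorithm 1 is unbiased and has second moment at most $4V^*+4\|\nabla J\|^2$. Suppose that $J$ is $L_J$-smooth and that the initial suboptimality is $\Delta$. The standard analysis of stochastic gradient ascent (Ghadimi and Lan, 2013) then reaches expected gradient norm $\nu$ with $O(L_J\Delta(V^*\nu^{-4}+\nu^{-2}))$ trajectories.

**Remark 3 (Approximate models).** The quantity $M(b)$ is a nonnegative linear combination of the products $\mu_0(s_0)\prod_tP(s_{t+1}|s_t,a_t)$. Suppose that the controller is built from a model whose probabilities are correct within a factor $e^{\pm\zeta}$. Then the estimate stays unbiased, and our bounds lose at most a factor $e^{2\zeta(T+1)}$.

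**Remark 4 (Critics and per-decision weights).** The conclusions extend to the doubly robust gradient of Huang and Jiang (2020). With exact value functions $V_t,Q_t$, its off-policy form is $\nabla V_0(s_0)+\sum_tw_t\Delta_t$. Here $w_t$ is the product of the IS ratios up to time $t$, and

$$
\Delta_t=\big(r_t+V_{t+1}(s_{t+1})-Q_t(s_t,a_t)\big)x_{t+1}+\nabla V_{t+1}(s_{t+1})-\nabla Q_t(s_t,a_t).
$$

The $\Delta_t$ are martingale differences. For a behavioral policy of full support, the variance is thus a constant plus $\sum_t\mathbb E_p[w_t\|\Delta_t\|^2]$.

This sum equals $M(b)$ in an auxiliary MDP. There, each transition is diverted with probability $1/2$ to an absorbing state that records it. We set $g=2^{(t+1)/2}\Delta_t$ if this happens at time $t$, and $g=0$ if it never happens. This $g$ has order 2, so Theorems 1(i) and 2 bound the *variance* multiplicatively, for arbitrary rewards. Conversely, all value functions vanish in the instance of Theorem 1(ii) with $\kappa=2$. Markov policies therefore remain exponentially suboptimal even with exact critics.

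### 4.3 Logarithmic memory is necessary

**Theorem 3.** *For every $T\ge3$, there are an MDP with $O(T)$ states and a one-parameter softmax target policy with $\nabla J=0$ such that, for both REINFORCE and G(PO)MDP,*

$$
M_K\ge\tfrac{73}{72}\,M^*\qquad\text{whenever}\qquad K\le\tfrac13T^{1/227}.
$$

The proof shows that a nearly optimal controller must track the sum of a stream of fair coins. We have not optimized the constants. Combining Theorems 2 and 3 gives our main result.

**Corollary 1.** *Fix $\varepsilon\in(0,1/72)$, and let the estimator be REINFORCE or G(PO)MDP. The smallest number of memory bits that guarantees $M_K\le(1+\varepsilon)M^*$, for all finite MDPs of horizon $T$ and all target policies, is $\Theta(\log T)$.*

## 5 Related Works

**Active Importance Sampling** Hanna et al. (2017) search for a behavioral policy by gradient descent on the variance of a value estimate. Mukherjee et al. (2022), Liu and Zhang (2024), and Liu et al. (2025) derive Markov behavioral policies for evaluation. For gradients, Papini et al. (2024) project the ideal distribution onto a parametric Markov class. Molaei et al. (2026) and the preprint arXiv:2612.40903 optimize the action distribution state by state. To our knowledge, none of these works compares a gradient estimator with the best history-dependent behavioral policy.

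**Variance-Reduced Policy Gradient Algorithms** Paczolay et al. (2026) and Cesani et al. (2026) give upper and lower bounds on the worst-case sample complexity of variance-reduced PG. Those bounds concern the dependence on the accuracy over a class of problems. Ours concern the smallest variance attainable in each given problem.

**Importance Sampling for Markov Chains** When the simulator controls the transitions, the zero-variance measure is generally not Markov (Andradóttir et al., 1995). For nonnegative scalar functionals, per-step weights restore the Markov property (Awad et al., 2013). Our setting has signed, vector-valued functionals and uncontrolled transitions.

**Approximation and Streaming** Lemma 2 follows the idea of relaxed dynamic programming (Lincoln and Rantzer, 2006), which prunes the representation of a value function at a small multiplicative cost per step. Feng et al. (2024) use a related sparsification for total variation distances. Random projections for tracking a norm go back to Alon et al. (1999). The weights in the proof of Theorem 2 have the form of the power heuristic of Veach and Guibas (1995). The $\Omega(\log n)$ memory bound for tracking $n$ fair coins is due to Braverman et al. (2020). Lemma 3 gives a short proof of the version we need.

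## 6 Discussion and Conclusions

We have determined how much memory active IS needs for gradient estimation. Markov behavioral policies can miss an exponential variance reduction. A few memory states recover it up to a polynomial factor, and $\Theta(\log T)$ bits are necessary and sufficient to recover nearly all of it. This suggests an architecture for learned behavioral policies, whose input is the state together with a few random projections of the running gradient statistics.

The results have limits. Our algorithm uses a model, and we do not bound the cost of learning a controller from data. Estimators that use ratios of state distributions are not covered. The exponential gap occurs in a rare-event regime, necessarily so, since $M_1/M^*\le\max_\tau\|g(\tau)\|/Z$. It remains open whether $\mathrm{poly}(T/\varepsilon)$ states suffice under stochastic transitions, and whether $o(\log T)$ bits suffice for some large constant factor.

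## A Proofs of Section 3

We repeatedly use the Cauchy–Schwarz inequality in the form

$$
\frac{(\sum_jf_j)^2}{\sum_jq_j}\le\sum_j\frac{f_j^2}{q_j},\qquad f_j,q_j\ge0. \tag{6}
$$

For a policy $b$ started in state $s$ at time $t$, let

$$
m_{t,s}(b,\xi)=\sum_\sigma P(\sigma)\,\frac{\pi(\sigma)^2}{b(\sigma)}\,F_{t,s}(\xi;\sigma)^2 .
$$

The sum is over continuations, and $P(\sigma)$ is the product of their transition probabilities. Splitting off the first step gives

$$
m_{t,s}(b,\xi)=\sum_a\frac{\pi(a|s)^2}{b(a)}\sum_{s'}P(s'|s,a)\;m_{t+1,s'}\big(b^{a,s'},A_t(s,a,s')\xi\big), \tag{7}
$$

where $b^{a,s'}$ is the policy followed after $(a,s')$.

**Proof of Proposition 1.** We show by backward induction that $\min_bm_{t,s}(b,\xi)=u_t(s,\xi)^2$. This is clear for $t=T$.

In (7), the policies $b^{a,s'}$ can be chosen separately. The minimum of the inner sum is therefore $v_a^2$, where $v_a=(\mathcal Q_tu_{t+1})(s,a,\xi)$. By (6),

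$$
\sum_a\frac{\pi(a|s)^2v_a^2}{b(a)}\ge\Big(\sum_a\pi(a|s)v_a\Big)^2=u_t(s,\xi)^2,
$$

with equality for $b(a)\propto\pi(a|s)v_a$. Averaging over $s_0$ concludes the proof. ∎

**Proof of Lemma 1.** Let $b_\xi$ be the controller entering $(t,s)$ with vector $\xi$, and let $b^j$ be the controller after it has drawn $j_t=j$. We show by backward induction that $m_{t,s}(b_\xi,\xi)\le W_t(s,\xi)^2$. Equality holds for $t=T$.

Write $U^j=U_t(s,e_j)$. By (7), the induction hypothesis, and the action rule in (5),

$$
m_{t,s}(b^j,e_j)\le\sum_a\frac{\pi(a|s)^2\,(\mathcal Q_tW_{t+1})(s,a,e_j)^2}{b^j(a)}=(U^j)^2 .
$$

In particular, $F_{t,s}(e_j;\cdot)$ vanishes if $U^j=0$. Hence only the indices with $\alpha_j(\xi)U^j>0$ contribute to (3). If there are none, then $F_{t,s}(\xi;\cdot)$ vanishes and the claim holds.

Otherwise, $b_\xi(\sigma)=\sum_j\lambda_jb^j(\sigma)$ with $\lambda_j=\alpha_j(\xi)U^j/W_t(s,\xi)$. Applying (3) and (6) to each continuation gives

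$$
m_{t,s}(b_\xi,\xi)\le\sum_{j:\lambda_j>0}\frac{\alpha_j(\xi)^2}{\lambda_j}\,m_{t,s}(b^j,e_j)\le\sum_{j:\lambda_j>0}\frac{(\alpha_j(\xi)U^j)^2}{\lambda_j}=W_t(s,\xi)^2 . \qquad∎
$$

## B Proofs of Section 4

### B.1 Proofs of Section 4.1

**Proof of Theorem 1(i).** Let $\Xi_i$ be the subspace of vectors whose first $i-1$ blocks vanish. Every matrix $A_t$ maps $\Xi_i$ into itself.

*The dictionary.* Fix $(t,s)$. For a value $w$ of block $i$, let $e_i(w)$ minimize $u_t(s,\cdot)$ among the vectors of $\Xi_i$ whose $i$-th block is $w$. A minimizer exists because $u_t(s,\cdot)$ is a seminorm on a finite-dimensional space. We claim that the minimizers can be chosen so that $e_i(0)=0$ and

$$
F_{t,s}(e_i(w);\cdot)=\|w\|\,F_{t,s}(e_i;\cdot), \tag{8}
$$

where $e_i$ is the minimizer for one fixed unit value of the block. There are three cases.

- For a scalar block, (8) follows from homogeneity.
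- For the last block, $F_{t,s}$ equals $\|w\|$ if $\kappa\ge3$, and $|\rho(s_T)|\,\|w\|$ if $\kappa=2$.
- For the $x$-block with $\kappa\ge3$, we have $F_{t,s}=\|z+R\,w\|$, where $R$ is the sum of the remaining rewards. Projecting $z$ onto the span of $w$ does not increase this function. We may thus take $z=-\bar Rw$, where the scalar $\bar R$ minimizes the nested norm of $|R-\bar R|$. This scalar does not depend on $w$.

Eliminating one block at a time, write any $\xi$ as $e_1(w_1)+\dots+e_\kappa(w_\kappa)$, and set $\alpha_i(\xi)=\|w_i\|$. The triangle inequality and (8) give (3). This defines a dictionary of size $\kappa$.

*Its value.* Let $n_t=2(T-t)+1$. We show that

$$
W_t(s,\xi)\le n_t^{\kappa-i}\,u_t(s,\xi)\qquad\text{for all }\xi\in\Xi_i,
$$

by backward induction on $t$ and, for each $t$, on $i$. The case $t=T$ is immediate.

Let $\xi\in\Xi_i$ and $\xi'=\xi-e_i(w_i)$, so that $W_t(s,\xi)=\|w_i\|U_t(s,e_i)+W_t(s,\xi')$. The invariance of $\Xi_i$ and the hypothesis for $t+1$ give $U_t(s,e_i)\le n_{t+1}^{\kappa-i}u_t(s,e_i)$. By (8) and minimality,

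$$
\|w_i\|\,u_t(s,e_i)=u_t(s,e_i(w_i))\le u_t(s,\xi).
$$

If $i=\kappa$, then $\xi'=0$ and the claim follows. Otherwise, $\xi'\in\Xi_{i+1}$ and $u_t(s,\xi')\le2u_t(s,\xi)$. Therefore

$$
W_t(s,\xi)\le\big((n_t-2)^{\kappa-i}+2n_t^{\kappa-i-1}\big)\,u_t(s,\xi)\le n_t^{\kappa-i}\,u_t(s,\xi).
$$

Take $t=0$ and $i=1$, and apply Lemma 1 and Proposition 1. ∎

**Proof of Theorem 1(ii).** Let $n=\lfloor(T-3)/\kappa\rfloor+1$, so that $n\ge(T-2)/\kappa$. The *types* are the first $\kappa$ pairs $(X,Y)$ in the list

$$
(0,0),\quad(1,0),\quad(1,1),\quad(0,1).
$$

*The grid.* The MDP contains the cells $[n]^\kappa$, with one axis for each type. In a cell, action $a$ increases coordinate $a$ by one, with zero score and zero reward.

A *route* of type $a$ is a line of $n$ cells parallel to axis $a$. There are $N=\kappa n^{\kappa-1}$ routes. For a route $\ell$, let $|\ell|$ be the sum of its fixed coordinates. Each route has an *entry* state leading to its first cell, and an *exit* state reached by leaving the grid from its last cell along its axis.

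Episodes start at entries. We add waiting states with a single action, so that a cell with coordinate sum $q$ is always visited at time $q-\kappa+1$, and exits are visited at time $T-1$. This is possible because $T\ge\kappa(n-1)+3$.

*Scores and rewards.* Entries and exits have two equiprobable actions with the same effect on the state. Let $\omega>0$ be small, and let $\ell$ be a route of type $(X,Y)$.

- At the entry of $\ell$, the score is $\pm X$ and the reward is $Y$.
- At the exit of $\ell$, the score is $\pm(1-X)\omega_\ell$. The reward is $(1-Y)\omega_\ell$ times a fair sign drawn by the last transition.

Here $\omega_\ell=\omega^{\kappa n+|\ell|}$ for type $(0,0)$, and $\omega_\ell=\omega^{|\ell|}$ for the other types.

For $\kappa=2$, the target is uniform in each cell. For $\kappa\ge3$, it chooses axis $(1,1)$ with probability $1-1/(4n)$, and the other axes with equal probabilities. These scores are those of a one-parameter softmax policy with fixed offsets, at $\theta=0$. Their signs are symmetric and do not affect the rewards, so $\nabla J=0$. For $\kappa=2$, all rewards are terminal.

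Consider a path from an entry of type $(X,Y)$ to the exit of a route $\ell'$ of type $(X',Y')$. For the estimator specified in the theorem,

$$
|g|\le\bar F:=\big(X+(1-X')\omega_{\ell'}\big)\big(Y+(1-Y')\omega_{\ell'}\big).
$$

If the path follows a single route $\ell$, then equality holds, with a value $F_\ell>0$. Let $\pi_\ell$ be the probability that the target follows $\ell$ from its entry, and let $c_\ell=\pi_\ell F_\ell$. We set $\mu_0(\ell)=\lambda/c_\ell^2$, where $\lambda$ is the normalizing constant.

*The optimum.* We claim that $\mathbb E_p[\bar F\mid\text{entry }\ell]\le2c_\ell$ for every $\ell$, once $\omega$ is small enough.

For type $(1,1)$, we have $F_\ell=1$, $\pi_\ell\ge3/4$, and $\bar F\le(1+\omega)^2$, which proves the claim. For any other type, a path that leaves $\ell$ ends in one of three ways:

- It exits along the same axis, through a route $\ell'$ with $|\ell'|>|\ell|$.
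- It exits along another axis with $\bar F=0$.
- It entered with type $(1,0)$ or $(0,1)$ and exits along axis $(0,0)$. Then $\bar F\le2\omega^{\kappa n+1}$, whereas $F_\ell\ge\omega^{(\kappa-1)n}$.

In each case, $\bar F/F_\ell\to0$ as $\omega\to0$. There are finitely many paths, and their conditional probabilities do not depend on $\omega$. The claim follows.

The function $\bar F$ does not depend on the last transition, which is the only random one. Its nested norm is therefore its conditional expectation given the entry. By Proposition 1 and monotonicity,

$$
M^*\le\sum_\ell\mu_0(\ell)(2c_\ell)^2=4\lambda N. \tag{9}
$$

*Controllers.* Let $b_\ell$ be the probability that a behavioral policy $b$ follows $\ell$ from its entry. Applying (6) to the trajectories that follow $\ell$, and discarding all others, gives

$$
M(b)\ge\sum_\ell\mu_0(\ell)\frac{\pi_\ell^2F_\ell^2}{b_\ell}=\lambda\sum_\ell\frac1{b_\ell}. \tag{10}
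$$

Now let $b$ have $K$ states. For a cell $v$, let $\beta(v,a)$ be the largest probability of action $a$ at $v$ over the $K$ memory states. Then $\sum_a\beta(v,a)\le K$, and hence $\prod_a\beta(v,a)\le(K/\kappa)^\kappa$.

A route $\ell$ of type $a$ satisfies $b_\ell\le\prod_{v\in\ell}\beta(v,a)$. Each pair $(v,a)$ belongs to exactly one route, so

$$
\prod_\ell b_\ell\le(K/\kappa)^{\kappa n^\kappa}=(K/\kappa)^{nN}.
$$

By (10) and the AM–GM inequality, $M(b)\ge\lambda N(\kappa/K)^n$. Together with (9), this proves the bound.

*The case $\kappa=2$.* Here $\pi_\ell=2^{-n}$. The limit $\omega\to0$ also gives $\mathbb E_p[g^2\mid\text{entry }\ell]\le2\pi_\ell F_\ell^2$ for small $\omega$. Hence $M(\pi)\le2\lambda N2^n\le2M_1$.

Finally, every Markov policy has a route with $b_\ell\le2^{-n}$, and mixing with $\pi$ preserves this inequality. By (9) and (10), any such mixture has second moment at least $2^nM^*/(8n)$. ∎

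### B.2 Proofs of Section 4.2

**Proof of Lemma 2.** Let $\delta=\eta/(2T)$. We build the dictionary backward in time, maintaining that $W_t(s,\cdot)$ is a seminorm with

$$
u_t\le W_t\le(1-\delta)^{-(T-t)}u_t. \tag{11}
$$

*Construction.* Suppose that (11) holds at time $t+1$. The operator $\mathcal T_t$ is monotone and homogeneous, and it maps seminorms to seminorms. Thus $U=U_t(s,\cdot)$ is a seminorm between $u_t(s,\cdot)$ and $(1-\delta)^{-(T-t-1)}u_t(s,\cdot)$. If $U$ is identically zero, use the single vector $0$. Otherwise, work modulo $\ker U$ and measure distances by $U$.

Take a finite $(\delta/2)$-net of the unit sphere, and let $e_1,e_2,\dots$ be a maximal $(\delta/2)$-separated subset of it. This subset is a $\delta$-net. By comparing volumes, it has at most $(1+4/\delta)^D\le(9T/\eta)^D$ elements.

For each $\xi$, let $\beta$ minimize $\sum_j|\beta_j|$ subject to $\xi-\sum_j\beta_je_j\in\ker U$, and set $\alpha_j(\xi)=|\beta_j|$. If $\xi'\in\ker U$, then $u_t(s,\xi')=0$, so $F_{t,s}(\xi';\cdot)$ vanishes. The triangle inequality now gives (3).

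The function $W_t(s,\xi)=\sum_j|\beta_j|$ is a seminorm that dominates $U$. Any $\xi$ equals $U(\xi)e_j$, for some $j$, plus a remainder of seminorm at most $\delta U(\xi)$. Iterating on the remainder gives $W_t(s,\xi)\le U(\xi)/(1-\delta)$. This proves (11). The bound of the lemma follows from $(1-\delta)^{2T}\ge1-\eta$.

*Computation.* Let $D$ be fixed. Finding $\beta$ is a linear program with at most $D$ equality constraints, which can be solved by enumerating bases. We can therefore evaluate $W_{t+1}$ and $U$ in polynomial time. It remains to produce the initial net.

Modulo its kernel, the unit ball of $W_{t+1}(s',\cdot)$ is the symmetric convex hull of its dictionary vectors. Choose among them a basis with the largest absolute determinant. By Cramer's rule, every dictionary vector has coordinates in $[-1,1]$ in this basis. Hence $W_{t+1}(s',\cdot)$ lies between the $\ell_\infty$ and $\ell_1$ norms of the coordinates, so it is within a ratio $D$ of a known Euclidean seminorm. For $t+1=T$, it is itself Euclidean.

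The operator $\mathcal Q_t$ preserves Euclidean seminorms, and a sum of $|\mathcal A|$ nonnegative terms is within a ratio $\sqrt{|\mathcal A|}$ of their $\ell_2$ norm. We thus obtain a Euclidean seminorm $|\cdot|$ with

$$
|\xi|\le U(\xi)\le D\sqrt{|\mathcal A|}\,|\xi|.
$$

This identifies $\ker U$. A grid gives a net of the unit sphere of $|\cdot|$ with mesh $\delta/(4D\sqrt{|\mathcal A|})$ and polynomial size. Rescaling its points to $U=1$ yields a $(\delta/2)$-net for $U$. The separated subset is then selected greedily. ∎

**Proof of Theorem 2.** Write $F=\|g\|$ and $F_i=\|\Gamma_ig\|$. Let $M(b;f)$ denote the second moment with $\|g\|$ replaced by a function $f$. Let $b^*$ be the optimal policy for $g$, which does not depend on the projections.

By Lemmas 1 and 2, $M(b_i;F_i)\le M(b^*;F_i)/(1-\eta)$. Since $\mathbb E[F_i(\tau)^2]=F(\tau)^2$ for every $\tau$, we get

$$
\mathbb E\,M(b_i;F_i)\le\frac{M^*}{1-\eta}. \tag{12}
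$$

Fix a trajectory with $F>0$, so that $F_1,F_2>0$ almost surely. Let $w_i=F_i^2/(F_1^2+F_2^2)$. Then $w_1+w_2=1$, $w_1^2\le F_1^2/(4F_2^2)$, and $w_2^2\le F_2^2/(4F_1^2)$. By (6),

$$
\frac{F^2}{b(\tau)}\le2F^2\left(\frac{w_1^2}{b_1(\tau)}+\frac{w_2^2}{b_2(\tau)}\right)\le\frac12\cdot\frac{F^2}{F_2^2}\cdot\frac{F_1^2}{b_1(\tau)}+\frac12\cdot\frac{F^2}{F_1^2}\cdot\frac{F_2^2}{b_2(\tau)} .
$$

In the first term, $F_1^2/b_1(\tau)$ depends only on $\Gamma_1$, while $F^2/F_2^2$ depends only on $\Gamma_2$. The variable $kF_2^2/F^2$ is chi-square with $k$ degrees of freedom, so $\mathbb E[F^2/F_2^2]=k/(k-2)$. The second term is symmetric. Take expectations over the projections, multiply by $p(\tau)\pi(\tau)$, and sum over $\tau$:

$$
\mathbb E\,M(b)\le\frac k{k-2}\cdot\frac{\mathbb E\,M(b_1;F_1)+\mathbb E\,M(b_2;F_2)}2 .
$$

Together with (12), this proves the main bound. The number of states and the running time follow from Lemma 2 with $D\le2k+2$.

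For the last claim, take $k=\lceil2+6/\varepsilon\rceil$ and $\eta=\varepsilon/4$. The factor is then at most $(1+\varepsilon/3)^2\le1+\varepsilon$, and $2k+2\le20/\varepsilon$. Some realization of the projections does at least as well as the expectation. ∎

**Proof of Proposition 2.** Let $\eta=\varepsilon/6$. We use the embedding of $\ell_2$ into $\ell_1$ of Figiel et al. (1977). For some $m\le d\cdot\mathrm{poly}(1/\eta)$, suitably scaled independent Gaussian vectors $\gamma_1,\dots,\gamma_m$ satisfy, with probability at least $2/3$,

$$
(1-\eta)\|v\|\le\sum_{i=1}^m|\langle\gamma_i,v\rangle|\le\|v\|\qquad\text{for all }v\in\mathbb R^d .
$$

Apply Lemma 2, with $D\le4$, to each scalar functional $\langle\gamma_i,g\rangle$. Let $W^i(s)$ be the resulting value $W_0(s,\xi_0)$. Since the transitions are deterministic, nested norms are conditional expectations. Hence

$$
\sum_iW^i(s)\le(1-\eta)^{-1/2}\sum_i\mathbb E_p\big[|\langle\gamma_i,g\rangle|\;\big|\;s_0=s\big]\le(1-\eta)^{-1/2}\,u_0(s,\xi_0).
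$$

From the initial state $s$, run the $i$-th controller with probability proportional to $W^i(s)$. By the embedding, (6), and Lemma 1, the conditional second moment is at most

$$
(1-\eta)^{-2}\Big(\sum_iW^i(s)\Big)^2\le(1-\eta)^{-3}u_0(s,\xi_0)^2\le(1+\varepsilon)\,u_0(s,\xi_0)^2 .
$$

The mixture has at most $m(54T/\varepsilon)^4$ states. ∎

### B.3 Proofs of Section 4.3

**Lemma 3.** *Let $X_1,\dots,X_n$ be independent standard Gaussians, with $n\ge2$. Let $Q_0,\dots,Q_n$ take at most $K$ values each. Suppose that $Q_0$ is independent of the $X_i$, and that $Q_i$ is a function of $Q_{i-1}$, $X_i$, and fresh randomness. Then*

$$
\mathbb E\Big[\mathbb E\big[X_1+\dots+X_n\,\big|\,Q_n\big]^2\Big]\le\frac{n\,(4\log K+1)}{\log n}.
$$

*If the $X_i$ are instead independent fair signs, the bound holds with an additional factor $\pi/2$.*

**Proof.** Let $Y_i=\mathbb E[X_1+\dots+X_i\mid Q_i]$, with $Y_0=0$, and let $V_i=Y_{i-1}+X_i$. Given $Q_{i-1}$, the pair $(X_i,Q_i)$ is independent of the earlier inputs. Hence $Y_i=\mathbb E[V_i\mid Q_i]$. Setting $D_i=\mathbb E(V_i-Y_i)^2$, we get $\mathbb EY_i^2=\mathbb EY_{i-1}^2+1-D_i$, and so

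$$
\mathbb EY_n^2=\sum_{i=1}^n(1-D_i).
$$

Let $G$ be an independent standard Gaussian, and let $h$ denote differential entropy. For $s>0$, define

$$
I_i(s)=h(Y_i+\sqrt s\,G)-\tfrac12\log(2\pi es).
$$

This is the mutual information between $Y_i$ and $Y_i+\sqrt s\,G$, so it lies in $[0,\log K]$.

Let $f$ be the density of $Y_i+\sqrt s\,G$. The function $x\mapsto\log f(x)+x^2/(2s)$ is the logarithm of a sum of exponentials of affine functions, so it is convex. Gibbs' inequality, followed by Jensen's inequality conditionally on $(Q_i,G)$, gives

$$
h(V_i+\sqrt s\,G)\le-\mathbb E\log f(V_i+\sqrt s\,G)\le h(Y_i+\sqrt s\,G)+\frac{D_i}{2s}.
$$

The variable $V_i+\sqrt s\,G$ has the same law as $Y_{i-1}+\sqrt{s+1}\,G$. Using $\log(1+1/s)\ge1/s-1/(2s^2)$, we obtain

$$
\frac{1-D_i}s\le2\big(I_i(s)-I_{i-1}(s+1)\big)+\frac1{2s^2}.
$$

Sum over $i,s\in[n]$. Every positive term $I_i(s)$ cancels, except for the $2n-1$ terms with $i=n$ or $s=1$. Therefore

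$$
\Big(\sum_{s=1}^n\frac1s\Big)\,\mathbb EY_n^2\le4n\log K+n,
$$

which proves the first claim.

For the second, regard the fair signs as the signs of Gaussians. The magnitudes are independent of the signs and of $Q_n$. The conditional mean of the Gaussian sum is thus $\sqrt{2/\pi}$ times that of the sum of the signs. ∎

**Proof of Theorem 3.** Let $n=T-2$. The condition on $K$ is vacuous unless $T\ge3^{227}$, so we may assume $n\ge2$. The MDP has three phases.

1. At time $0$, two equiprobable actions have scores $\pm1$ and no other effect.
2. In each of the next $n$ steps, there is a single action and the environment tosses a fair coin. The coin gives the reward $\pm1$, and the state records only the time and the latest coin.
3. At time $n+1$, two equiprobable actions $a=\pm1$ have zero score and reward $a\sqrt n$.

Rescaling the rewards to $[-1,1]$ does not change any ratio. We have $\nabla J=0$. If $B$ is the sum of the coins, both estimators satisfy $|g|=|B+a\sqrt n|$.

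*The optimum.* The average of $|g|$ over the last action is $H=\max\{|B|,\sqrt n\}$. By Proposition 1, $M^*=\mathbb EH^2\le2n$. The optimal last action has probabilities $b^*_\pm=|B\pm\sqrt n|/(2H)$. Its mean $\beta^*=b_+^*-b_-^*$ satisfies

$$
\beta^*B=\sqrt n\,\min\{B^2/n,\,1\}.
$$

For $w\ge0$, we have $\min\{w,1\}\ge2w/3-w^2/9$. Since $\mathbb EB^2=n$ and $\mathbb EB^4\le3n^2$, it follows that $\mathbb E[\beta^*B]\ge\sqrt n/3$.

*Excess second moment.* For a controller $b$, let $b_\pm$ be the probabilities of the last action given the coins, and let $\beta=b_+-b_-$. Group together the trajectories that share the coins and the last action, and apply (6). Then use that the chi-square divergence dominates the squared $\ell_1$ distance:

$$
M(b)\ge\mathbb E\Big[H^2\sum_\pm\frac{(b^*_\pm)^2}{b_\pm}\Big]\ge\mathbb E\Big[H^2\big(1+(\beta-\beta^*)^2\big)\Big]\ge M^*+n\,\mathbb E(\beta-\beta^*)^2. \tag{13}
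$$

*Memory.* Let $Q_i$ be the pair formed by the controller's memory and the state after $i$ coins. It takes at most $2K$ values and meets the conditions of Lemma 3. The last action is drawn given $Q_n$, so

$$
\mathbb E[\beta B]=\mathbb E\big[a\,\mathbb E[B\mid Q_n]\big]\le\left(\frac\pi2\cdot\frac{n\,(4\log(2K)+1)}{\log n}\right)^{1/2}.
$$

If $K\le T^{1/227}/3$, then $T\le3n$ gives $4\log(2K)+1\le(\log n)/(18\pi)$. The right-hand side above is then at most $\sqrt n/6$.

Thus $\mathbb E[(\beta^*-\beta)B]\ge\sqrt n/6$, and the Cauchy–Schwarz inequality gives $\mathbb E(\beta-\beta^*)^2\ge1/36$. By (13),

$$
M(b)\ge M^*+\frac n{36}\ge\frac{73}{72}\,M^* . \qquad∎
$$
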